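\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\ouralg}{\textsc{Conflict-Charging}\xspace}
\newcommand{\MPC}{\mathsf{MPC}}
\newcommand{\RoE}{\mathsf{RoE}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oW}{\overline{W}}

\begin{document}

\title{The Optimal Price of Robustness in Out-of-Distribution Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Electric Vehicle (EV) charging with learned policies that may face Out-of-Distribution (OOD) data and a trusted Model Predictive Control (MPC) baseline. The guarantee of Li and Sun for this problem loses a term linear in the horizon $T$ in both consistency and robustness, and it needs Q-value advice with error $o(T)$. For stations with bounded stays and some ramping headroom, we give an algorithm whose expected total cost is within any prescribed $\delta$ of MPC and within $O(\Lambda+\sqrt{N\Lambda})$ of the best of $K$ arbitrary learned policies. Here $\Lambda=\log(K(N+1)/\delta)$, and $N\le T$ counts the steps at which the policies disagree about which physical limits bind. The algorithm handles clipped states, saturated actions and delayed session data, and it knows neither $N$ nor $T$. We prove a matching lower bound in $N$, $K$ and $\delta$, which holds even for algorithms that see entire Q-value functions.
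\end{abstract}

\section{Introduction}

A workplace charging station with solar panels has to plan around drivers and weather that it cannot predict well. A scheduler trained by Reinforcement Learning (RL) exploits the regularities in past data, but it can fail when those regularities change. MPC driven by user reports~\cite{acn} needs no training, but it is only as accurate as the reports. An operator would like the efficiency of the first with the reliability of the second.

Li and Sun~\cite{LS} formalized this goal. Their main theorem states that their algorithm \textsc{OOD-Charging} is
\begin{equation}\label{eq:old}
\big(1+O(\oW)\big)\text{-consistent and }\big(\RoE(\MPC)+O(\oW)+o(1)\big)\text{-robust},
\end{equation}
where $\RoE$ is the ratio of expected cost to optimal expected cost and $\oW$ bounds the perturbations. Since $\oW$ is at least the largest energy request, neither error term vanishes over time. The theorem also requires the learned Q-values to be Lipschitz and within $o(T)$ of the truth, although a lasting distribution shift can change them by $\Theta(T)$. This leaves the following question.

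\smallskip
\textit{If a station must do essentially as well as MPC whatever the advice, how much must it lose when the advice is good?}
\smallskip

\textbf{Main Contributions.} We determine the answer up to a factor that depends only on the station.

\textit{A conflict-aware charging algorithm.} Our algorithm \ouralg pays at most $\delta$ more than MPC over the whole horizon, and at most $O(\Lambda+\sqrt{N\Lambda})$ more than the best learned policy (Theorem~\ref{thm:main}). The policies need not be accurate, continuous or stabilizing. Robustness thus improves to $\RoE(\MPC)+O(\delta/T)$. Consistency improves to $1+o(1)$, apart from a state estimation term that no algorithm can avoid. We assume that stays are bounded and that the chargers can offset solar injection on average. Without these two conditions, the algorithm still attains the orders in~\eqref{eq:old}, now for arbitrary advice (Proposition~\ref{prop:fallback}).

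\textit{Matching lower bounds.} The rate $\Lambda+\sqrt{N\Lambda}$ is optimal already for one charger with the MPC baseline (Theorem~\ref{thm:lower}). The lower bound gives the scheduler full Q-value functions, while our algorithm uses only suggested actions. In this model, therefore, Q-values do not improve the order of the worst-case trade-off.

\textbf{Related Literature.} Three lines of work are relevant.

\subsubsection{Learning-augmented scheduling}
Consistency and robustness are the standard criteria for algorithms with untrusted advice~\cite{purohit}. The method of~\cite{LS} builds on \textsc{PROP}~\cite{prop}. In its corrected version, \textsc{PROP} matches both the optimum and the baseline ratio up to $o(1)$. It assumes an observed state, a Wasserstein-robust baseline and advice error $o(T)$. We need none of these. Instead we use the fact that sessions and sunshine are exogenous and can be replayed.

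\subsubsection{Online control against general policies}
The closest work is Xu's counterfactual tracking~\cite{xu}. It simulates $K$ policies and steers toward an average of their trajectories; see also~\cite{emek}. For \emph{linear} systems with unconstrained inputs and observed states, Xu obtains regret $O(\sqrt{T\log K})$, and $O(\log K)$ for strongly convex costs. We borrow this architecture, together with the idea that the gain in Jensen's inequality pays for learning and for movement~\cite{xu,hoeven}. Charging adds two obstacles. An average of clipped trajectories is not a trajectory, and a reference with saturated actions leaves no room for linear feedback. The first obstacle changes the answer: our lower bound rules out horizon-free regret in general, even with quadratic costs. For nonlinear systems, Nakamura \textit{et al.}~\cite{nakamura} obtain $O(\sqrt{T\log K})$ when every candidate is Lipschitz and incrementally stable. For charging, we remove these conditions, replace $T$ by $N$ up to a logarithm, and protect the baseline.

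\subsubsection{Prediction with expert advice}
Constant regret to one designated expert was studied in~\cite{evendar,koolen}, and with switching costs in~\cite{daniely,zhang}. Our skewed prior comes from this literature. Saad and Blanchard~\cite{saad} obtain fast rates from the midpoint of two sampled experts. We use an \emph{unequal} mixture of two samples, and tune its weight to balance curvature against clipping. Our sampler is lazy in the sense of~\cite{geulen}, with pairwise moves that resemble proportional imitation~\cite{schlag}. Rates with the square root of a number of bad rounds appear in contaminated online convex optimization~\cite{kamijima}, where every round is convex and there is no state.

\section*{Nomenclature Table}
\begin{center}
\begin{tabular}{ll}
$T,\ m,\ D$ & Horizon, number of chargers, delay of session records\\
$e_t,\ b_t,\ a_t$ & Remaining demands, charging rates, rate adjustments\\
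$s_t,\ z_t$ & State $(e_t,b_t)$ and state--action pair $(s_t,a_t)$\\
$\pi^0;\ \pi^1,\dots,\pi^K$ & MPC baseline; learned policies\\
$\chi_t,\ N$ & Conflict indicator and number of conflicts\\
$\delta,\ \varepsilon,\ \nu$ & Allowed loss to MPC, Q-value error, state estimation error
\end{tabular}
\end{center}

\textbf{Notation and Conventions.} We write $[T]=\{0,\dots,T-1\}$. Norms are Euclidean and logarithms are natural unless marked otherwise. The operations $|\cdot|$ and $[\cdot]^+$ act coordinatewise. The projection $\Pi_{\mathcal X}$ onto a closed convex set $\mathcal X$ satisfies the standard inequalities
\begin{gather}
\ip{y-\Pi_{\mathcal X}y}{x-\Pi_{\mathcal X}y}\le0\quad\text{for all }x\in\mathcal X,\label{eq:vi}\\
\|\Pi_{\mathcal X}y-\Pi_{\mathcal X}y'\|^2+\|(y-y')-(\Pi_{\mathcal X}y-\Pi_{\mathcal X}y')\|^2\le\|y-y'\|^2,\label{eq:firm}
\end{gather}
and \eqref{eq:vi} characterizes it. Section~\ref{sec:model} gives the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:main} states the guarantees, Section~\ref{sec:cases} examines the hard instances, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

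\section{Problem Formulation}\label{sec:model}

\subsection{Preliminary: Scenarios and Markov Decision Processes}

A \emph{scenario} is a realization of all exogenous data: sessions, solar injections, user reports and forecasts. It does not depend on the scheduler's actions. In a given scenario, a policy $\pi$ incurs $\Cost(\pi)=\sum_{t\in[T]}c_t(s_t,a_t)$. For a random scenario we put $J(\pi)=\E[\Cost(\pi)]$.

Our main theorem holds in each scenario separately. Only for comparisons with the optimum do we assume, as in~\cite{LS}, a Markov Decision Process (MDP): given all states, estimates and actions up to time $t$, the next state has law $P_t(\cdot|s_t,a_t)$. Then $Q^\star_t$ denotes the optimal Q-value function, and $J^\star$ is the optimal expected cost of a policy that sees the true state.

\subsection{OOD-Aware EV Charging Problem}

\subsubsection{Charging states and actions}
We use the model of~\cite{LS}. The state $s_t=(e_t,b_t)$ lies in $\mathcal S=\mathbb R^m_+\times\mathcal B$, where $\mathcal B=\{b\in[0,\overline b]^m:\|b\|_1\le\gamma\}$. The action lies in $\mathcal A=[\underline a,\overline a]^m$, where $\underline a<0<\overline a$. The initial state is known.

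\subsubsection{Charging dynamics}
Let $\Delta$ be the step length and $\mu_t,\beta_t\in[0,1]$ the known efficiencies. Let $\ell_t\ge0$ be the arriving demand and $h_t$ the solar injection. Then
\begin{equation}\label{eq:dyn}
e_{t+1}=Z_t[e_t-\Delta\mu_tb_t+\ell_t]^+,\qquad
b_{t+1}=\Pi_{\mathcal B}(b_t+\beta_ta_t-\Delta h_t).
\end{equation}
The diagonal matrix $Z_t$ has $i$-th entry $0$ if the EV at charger $i$ departs or the charger stays vacant, and $1$ otherwise. Equivalently, $s_{t+1}=\mathcal F_t(z_t)$, where
\[
\mathcal F_t(z)=\operatorname{diag}(Z_t,I)\,\Pi_{\mathcal S}\,y_t(z),\qquad
y_t(e,b,a)=(e-\Delta\mu_tb+\ell_t,\ b+\beta_ta-\Delta h_t).
\]

At time $t$ the scheduler knows $h_\tau$ for $\tau<t$, the session records $(\ell_\tau,Z_\tau)$ for $\tau<t-D$, and the reports and forecasts received so far. It therefore knows $b_t$, but in general not $e_t$. A policy is \emph{implementable} if it uses only this information, its own past actions and private randomness. The state estimate in~\cite{LS} is computed from $s_{t-1}$, which corresponds to $D=1$. We assume explicitly that the session records are logged, and we allow any fixed $D\ge0$.

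\subsubsection{Charging costs}
The cost is $c_t(s,a)=\frac12(s^\top Q_ts+a^\top R_ta)$, with symmetric matrices $Q_t,R_t$ known by time $t$.

\subsubsection{Model assumptions}

\begin{assumption}\label{as:bounded}
For all $t$, we have $\alpha I\preceq Q_t,R_t\preceq\xi I$ with $\alpha>0$, and $\|(\ell_t,\Delta h_t)\|\le\oW$. EVs arrive only at vacant chargers, and $e_0\in[0,\oW]^m$.
\end{assumption}

Every trajectory then stays in the convex set $[0,\oW]^m\times\mathcal B\times\mathcal A$. On this set $\|z\|\le M$ and $c_t$ is $\xi M$-Lipschitz, where
\[
M^2\coloneqq m\big(\oW^2+\overline b^2+\max\{\overline a,-\underline a\}^2\big).
\]

\begin{assumption}\label{as:window}
There is an integer $k$ such that $\beta_t$ sums to at least $1$ over any $k$ consecutive steps.
\end{assumption}

This follows from Assumption 2 of~\cite{LS}, which requires $\sigma_{\min}(\Phi_{t,t'})\ge\sigma$ for the block matrix $\Phi_{t,t'}$ of the unclipped dynamics. Indeed, apply $\Phi_{t,t'}^\top$ to the vector whose blocks all equal $(0,v)$, with $\|v\|=1$. This gives $1+\sum_{\tau=t}^{t'-1}\beta_\tau^2\ge\sigma^2(t'-t+1)$, so $k=\lceil2/\sigma^2\rceil$ works. The next assumption is not made in~\cite{LS}.

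\begin{assumption}\label{as:phys}
There are known constants $L\in\mathbb N$, $\rho>0$ and $H\ge0$ such that the following hold in every scenario.

(i) \emph{Bounded stays.} The product of any $L$ consecutive matrices $Z_t$ is zero.

(ii) \emph{Average headroom.} There are actions $a^\circ_t$ such that $\mathcal A$ contains the ball of radius $\rho$ around each $a_t^\circ$, and $\Sigma_t\coloneqq\sum_{\tau<t}(\beta_\tau a^\circ_\tau-\Delta h_\tau)$ satisfies $\|\Sigma_t\|\le H$ for all $t\le T$.
\end{assumption}

Part (ii) lets solar injection exceed the ramping limit for a while, provided that it can be offset on average. The actions $a_t^\circ$ may be chosen in hindsight, and the algorithm never uses them.

\subsection{Scheduling Baseline: Model Predictive Control}

The baseline $\pi^0=\pi_{\MPC}$ forms an estimate $\widetilde s_t$ by propagating the last known state with reported and forecast data. It minimizes the predicted cost over a look-ahead window and applies the first action. Our upper bounds use only that this policy is implementable.

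\section{A Conflict-Aware EV Charging Algorithm}\label{sec:alg}

\subsection{Learned Policies and Their Conflicts}

The learned policies $\pi^1,\dots,\pi^K$ are arbitrary implementable policies, whose random seeds we count as part of the scenario. They may be retrained online on logged data and simulated runs, but they do not see the coins of our algorithm.

Let $z^j_t=(e_t^j,b_t^j,a_t^j)$ be the trajectory of $\pi^j$ when it runs alone from $s_0$. By replaying the logs, the scheduler can compute $(b^j_t,a^j_t)$ at time $t$. It can compute $z_t^j$ and $y^j_t\coloneqq y_t(z^j_t)$ by time $t+D+1$.

\begin{definition}[Conflict]\label{def:conflict}
Let $n^j_t=y^j_t-\Pi_{\mathcal S}y^j_t$ be the amount clipped from policy $j$. Set $\chi_t=1$ if
\[
\ip{n^i_t-n^j_t}{\Pi_{\mathcal S}y^i_t-\Pi_{\mathcal S}y^j_t}>0\quad\text{for some }i,j\in\{0,\dots,K\},
\]
and $\chi_t=0$ otherwise. The number of conflicts is $N=\sum_{t\in[T]}\chi_t$.
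\end{definition}

Policies can differ greatly without conflicting. Two policies do not conflict if neither is clipped, or if every limit that clips one of them is also tight for the other. Saturated actions and departures do not count as clipping.

\subsection{Scheduling Policy Description}

Averaging two trajectories saves cost by strong convexity, but at a conflict the average cannot be followed exactly. Following a single random trajectory forgoes the saving and avoids the error. We interpolate between these options: we sample two policies and give the second a weight $\theta$ that shrinks as conflicts accumulate.

Define the station constants
\begin{equation}\label{eq:const}
\Gamma=5\Big(\frac{k(6M+H)}{\rho}\Big)^2,\qquad
C=1+4\xi M^2(2+\Delta)\big((2+L\Delta)\Gamma+L\big),\qquad
\omega=\frac{2\alpha M^2}{C}\le1,
\end{equation}
and the relative losses $g_t(j)=(c_t(z^j_t)-c_t(z^0_t))/C$. Fix $\delta\in(0,1/\mathrm e]$ and let $\Lambda_0=\log(K/\delta)\ge1$. Step $t$ belongs to \emph{epoch}
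\begin{equation}\label{eq:epoch}
r(t)=\Big\lfloor\log_4\Big(1+\frac1{\Lambda_0}\sum_{\tau<t-D}\chi_\tau\Big)\Big\rfloor .
\end{equation}
Epoch $r$ has the parameters
\[
\theta_r=2^{-r-1}\sqrt{1+r/\Lambda_0}\le\frac12,\qquad
\eta_r=\frac{\omega\theta_r}{50(D+1)},\qquad
\delta_r=\frac{2^{-r-1}\delta}{C}.
\]
If it starts at time $t_r$, its weights are
\begin{equation}\label{eq:weights}
Y_t(0)=1,\qquad
Y_t(j)=\frac{\eta_r\delta_r}{2K}\exp\Big(-\eta_r\sum_{t_r\le\tau<t}\big(g_\tau(j)+5\theta_r\chi_\tau\big)\Big)\quad(j\ge1),
\end{equation}
where the sum is empty for $t\le t_r$. Put $Y_t=\sum_jY_t(j)$ and $q_t(j)=Y_t(j)/Y_t$. The delayed distribution $p_t=q_{t-D}$ is available at time $t$. Algorithm~\ref{alg:main} uses it as follows.

\begin{algorithm}[ht]
\caption{Conflict-Aware EV Charging (\ouralg)}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Advance the simulations of $\pi^0,\dots,\pi^K$, and compute $r=r(t)$ and $p_t$.
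\If{$t$ starts an epoch}
\State Draw indices $I_t,I'_t$ independently from $p_t$.
\Else
\State Move each index independently from $i$ to $j\ne i$ with probability $\big[p_t(j)-p_t(i)p_{t-1}(j)/p_{t-1}(i)\big]^+$.
\EndIf
\State Set $(\hat b_t,\hat a_t)=(1-\theta_r)(b^{I_t}_t,a^{I_t}_t)+\theta_r(b^{I'_t}_t,a^{I'_t}_t)$.
\State Apply $a_t=\Pi_{\mathcal A}\big(\hat a_t-(b_t-\hat b_t)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each moving probability is at most $p_t(j)$, and an index that does not move keeps its value. The net probability flow into $j$ is
\[
\sum_i\big(p_{t-1}(i)p_t(j)-p_t(i)p_{t-1}(j)\big)=p_t(j)-p_{t-1}(j).
\]
By induction, in each scenario $I_t$ and $I'_t$ are independent with law $p_t$.

\section{Theoretical Guarantees}\label{sec:main}

We first recall the criteria of~\cite{LS}. A learned policy is \emph{value-based} if it plays a minimizer of $\widetilde Q_t(\widetilde s_t,\cdot)$. Its Q-value error and its state estimation error, taken along its own run, are
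\[
\varepsilon=\frac1T\sum_{t\in[T]}\E\|\widetilde Q_t-Q^\star_t\|_\infty,\qquad
\nu=\frac1T\sum_{t\in[T]}\E\|\widetilde s_t-s_t\|.
\]

\begin{definition}[Consistency and Robustness]
Let $\RoE(\pi)=J(\pi)/J^\star$. An algorithm is $x$-consistent if its ratio is at most $x$ whenever $\varepsilon=0$, and $x$-robust if its ratio is at most $x$ for all advice.
\end{definition}

Throughout, we write
\[
\mathcal R(N)\coloneqq\Lambda+\sqrt{N\Lambda},\qquad \Lambda\coloneqq\log\frac{K(N+1)}{\delta}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bounded}--\ref{as:phys}, let $\pi$ be \ouralg, run with any implementable policies $\pi^0,\dots,\pi^K$ and any $\delta\in(0,1/\mathrm e]$. In every scenario, with the expectation taken over the algorithm's coins,
\begin{align}
\E[\Cost(\pi)]&\le\Cost(\pi^0)+\delta,\label{eq:rob}\\
\E[\Cost(\pi)]&\le\min_{1\le j\le K}\Cost(\pi^j)+C'\mathcal R(N),\label{eq:con}
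\end{align}
where $C'$ depends only on $C$, $\omega$ and $D$. If the first $m$ rows of each $Q_t$ are entrywise nonnegative, the same holds when conflicts are computed from the rate coordinates alone.
\end{theorem}

The last statement covers diagonal costs, such as those in the experiments of~\cite{LS}. For these costs, a battery becoming full never counts as a conflict.

\begin{corollary}\label{cor:roe}
Suppose in addition that the model is an MDP, that $Q^\star_t(\cdot,a)$ is $L_Q$-Lipschitz on the states and estimates that occur, and that $N\le\overline N$ almost surely. If some learned policy is value-based with errors $\varepsilon$ and $\nu$, then
\[
\RoE(\pi)\le\min\Big\{\RoE(\MPC)+\frac{\delta}{J^\star},\ \
1+\frac{2T(\varepsilon+L_Q\nu)+C'\mathcal R(\overline N)}{J^\star}\Big\}.
\]
\end{corollary}

The Lipschitz bound serves only to pass from $\widetilde s_t$ to $s_t$, as in the consistency proof of~\cite{LS}. To compare with~\eqref{eq:old}, take $K=1$, a constant $\delta$, and $J^\star=\Omega(T)$ as assumed there. Since $\overline N=T$ is always valid, \ouralg is
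\[
\Big(1+O(\nu)+O\big(\sqrt{\log T/T}\big)\Big)\text{-consistent and }\big(\RoE(\MPC)+O(1/T)\big)\text{-robust}.
\]
If the number of conflicts is bounded, the square root improves to $1/T$. The term $O(\nu)$ appears only because $J^\star$ uses the hidden state. If the advice is an optimal \emph{implementable} policy, then by~\eqref{eq:con} the ratio to its cost is $1+o(1)$, however wrong the reports are.

The theorem also covers a distribution shift at an unknown time. Take as candidates the at most $2T$ policies that switch once between the neural policy and MPC. Then $\Lambda=O(\log(T/\delta))$, and the algorithm competes with an operator who is told the best time to switch.

If Assumption~\ref{as:phys} fails, the guarantee falls back to the order of~\eqref{eq:old}, where $\nu=O(\oW)$.

\begin{proposition}\label{prop:fallback}
Under Assumptions~\ref{as:bounded} and~\ref{as:window} alone, run \ouralg with $(L,\rho,H)=(1,\rho_0,2\rho_0)$, where $\rho_0=\frac12\min\{\overline a,-\underline a\}$. Then \eqref{eq:rob} and \eqref{eq:con} hold with the additional term $\xi M\sqrt m\,\big(1+k(\overline b+\overline a-\underline a)/\rho_0\big)\oW T$.
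\end{proposition}

We now turn to lower bounds. An \emph{instance} consists of a scenario distribution that forms an MDP, together with $K$ sequences of Q-value functions. The scheduler $\pi$ is any implementable, possibly randomized algorithm. It receives these functions in full, as well as $T$, $N$ and $\delta$.

\begin{theorem}\label{thm:lower}
There are one-charger stations, all of whose parameters are absolute constants, and an absolute constant $c>0$ for which the following hold. The instances in (a) and (b) satisfy Assumptions~\ref{as:bounded}--\ref{as:phys}.

(a) \emph{The trade-off is optimal.} Let $4\mid T$, $0\le N\le T/4$, $K\ge1$ and $\delta\in(0,1/\mathrm e]$. Suppose $J(\pi)\le J(\pi_{\MPC})+\delta$ on all instances with at most $N$ conflicts. Then on one such instance, some learned policy has $\varepsilon=0$ and attains $J^\star$, while
\[
J(\pi)\ge J^\star+c\min\{T,\mathcal R(N)\}.
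\]

(b) \emph{The estimation term is necessary.} Let $D=1$, $4\mid T$ and $0<\nu\le1/8$. On some instance with estimation error $\nu$, every $\pi$ has $J(\pi)\ge J^\star+\nu T/2$.

(c) \emph{Headroom is necessary.} Drop Assumption~\ref{as:phys}(ii), and let $6\mid T$. Every $\pi$ either exceeds $J(\pi_{\MPC})$ by $T/256$ on some instance, or exceeds $J^\star$ by $T/256$ on an instance with $\varepsilon=\nu=0$.
\end{theorem}

\section{Case Studies}\label{sec:cases}

Our case studies are analytical. They show how clipping changes the difficulty of scheduling, and they supply the instances for Theorem~\ref{thm:lower}.

\subsection{Charging Parameters}

Let $m=\Delta=\mu_t=1$, $\mathcal B=[0,1]$, $\mathcal A=[-4,4]$, $Q_t=I$ and $R_t=1$. Divide time into \emph{days} of four steps, numbered $0$ to $3$. Within a day,
\[
(\beta_t)=(0,1,0,0),\qquad(h_t)=(0,h,1,0),\qquad h\in\{0,2\}.
\]
An EV with demand $\kappa\in[1,6]$ arrives during step $1$ and departs during step $3$. Demands are independent across days. Assumptions~\ref{as:bounded}--\ref{as:phys} hold with $\oW=7$, $k=L=4$, $\rho=H=1$ and $a^\circ_t=h+1$.

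Only the action $a$ at step $1$ affects the state, and it is chosen before $\kappa$ is seen. Other actions only add cost, so we may take them to be zero. With $b=\Pi_{[0,1]}(a-h)$, the four states of the day are $(0,0)$, $(0,0)$, $(\kappa,b)$ and $(\kappa-b,0)$. The next day starts again at $(0,0)$. The day costs $\kappa^2+\phi_\kappa(a)$, where
\[
\phi_\kappa(a)=\tfrac12a^2+b^2-\kappa b .
\]
Since $\phi_\kappa$ is affine in $\kappa$, the optimal action minimizes $\phi_{\E\kappa}$. We let MPC look at least two steps ahead with terminal matrix $Q_t$, and we give it correct forecasts of everything except $\kappa$. With demand forecast $\widetilde\kappa$ it minimizes $\phi_{\widetilde\kappa}$, so it is optimal when $\widetilde\kappa=\E\kappa$. The state estimate at step $1$ is exact, so a value-based policy with $\varepsilon=0$ is also optimal.

\subsection{Impact of Solar Variation}

On a \emph{test day}, $\kappa$ takes the two values $\kappa^\circ\pm\frac12$. Its mean is $\kappa^\circ+\lambda$ under a law $\mathbb P_+$ and $\kappa^\circ-\lambda$ under a law $\mathbb P_-$, where $0<\lambda\le\frac14$. We call a decision \emph{wrong} if $b<\frac12$ under $\mathbb P_+$, or if $b\ge\frac12$ under $\mathbb P_-$. In each of the following two cases, a wrong decision has expected excess cost at least $\zeta$.

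\subsubsection{Rainy days}
Take $h=0$ and $\kappa^\circ=\frac32$. Then $\phi_\kappa(a)\ge\frac32b^2-\kappa b$, with equality exactly when $a=b$. The optimal action under $\mathbb P_\pm$ is $\frac12\pm\frac\lambda3$, and $\zeta=\lambda^2/6$. Policies that play these actions are clipped only at step $2$, where all their rates drop to zero. They have no conflicts.

\subsubsection{Sunny days}
Take $h=2$ and $\kappa^\circ=\frac{11}2$. If $b>0$, then $a\ge2+b$ and $\phi_{\kappa^\circ}(a)\ge\frac12(1-b)(4-3b)$. Hence $\phi_{\kappa^\circ}\ge0$, with equality exactly at $a=0$ and $a=3$. As $\phi_{\kappa^\circ\pm\lambda}=\phi_{\kappa^\circ}\mp\lambda b$, the optimal action is $3$ under $\mathbb P_+$ and $0$ under $\mathbb P_-$, and $\zeta=\lambda/2$. A conflict can occur only at step $1$.

Clipping thus creates two separate optima. It raises the cost of a wrong decision from order $\lambda^2$ to order $\lambda$, which is the source of the term $\sqrt{N\Lambda}$.

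\section{Concluding Remarks}\label{sec:end}

Staying within $\delta$ of MPC has a worst-case price of order $\Lambda+\sqrt{N\Lambda}$, capped at order $T$. Several questions remain. Our constants are conservative, and we have neither optimized their dependence on the station nor tested the algorithm on charging data. The guarantees hold in expectation over the algorithm's coins, and they rely on logged exogenous data. We also do not know whether the bound on stays can be removed for diagonal costs.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a scenario. The simulated trajectories, the conflicts, the epochs and the distributions $p_t$ are then deterministic.

\smallskip
\textit{Step 1. Tracking under Saturation.} A reference may use extreme actions, so the tracking error need not contract at any given step. The idea is that, while the error fails to shrink, the rates drift in a fixed direction. They cannot do so for long in a bounded set.

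\begin{lemma}\label{lem:track}
Let $(\hat b_t,\hat a_t)\in\mathcal B\times\mathcal A$ be any sequence with $\hat b_0=b_0$, and let $u^b_t=\hat b_{t+1}-\Pi_{\mathcal B}(\hat b_t+\beta_t\hat a_t-\Delta h_t)$. Put $x_t=b_t-\hat b_t$ and apply $a_t=\Pi_{\mathcal A}(\hat a_t-x_t)$. Under Assumptions~\ref{as:window} and~\ref{as:phys}(ii),
\[
\|a_t-\hat a_t\|\le\|x_t\|\qquad\text{and}\qquad\sum_{t\in[T]}\|x_t\|\le\Gamma\sum_{t\in[T]}\|u^b_t\|.
\]
\end{lemma}

\begin{proof}
Write $X=\sum_t\|x_t\|$, $U=\sum_t\|u^b_t\|$ and $v_t=\hat a_t-a_t$. By \eqref{eq:vi}, $\ip{v_t-x_t}{a-a_t}\le0$ for all $a\in\mathcal A$. The choice $a=\hat a_t$ gives $\ip{x_t}{v_t}\ge\|v_t\|^2$, and hence $\|v_t\|\le\|x_t\|$. Maximizing over the ball of radius $\rho$ around $a^\circ_t$ gives $\ip{v_t-x_t}{a^\circ_t-a_t}+\rho\|v_t-x_t\|\le0$. Since $\rho\le M$ and $\|a_t-a^\circ_t\|\le2M$, it follows that
\begin{equation}\label{eq:push}
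\ip{x_t}{a_t-a^\circ_t}\le-\rho\|x_t\|+3M\|v_t\|.
\end{equation}

Let $b'_t=b_t+\beta_ta_t-\Delta h_t$ and $\hat b'_t=\hat b_t+\beta_t\hat a_t-\Delta h_t$, so that $b'_t-\hat b'_t=x_t-\beta_tv_t$. Define
\[
x'_t=\Pi_{\mathcal B}b'_t-\Pi_{\mathcal B}\hat b'_t,\qquad n_t=x_t-\beta_tv_t-x'_t,\qquad\sigma_t=\beta_t\|v_t\|+\|n_t\|.
\]
Then $x_{t+1}=x'_t-u^b_t$. By \eqref{eq:firm} and $\beta_t\le1$,
\[
\|x'_t\|^2+\|n_t\|^2\le\|x_t-\beta_tv_t\|^2\le\|x_t\|^2-\beta_t\|v_t\|^2 .
\]
In particular, $\|x_{t+1}\|\le\|x_t\|+\|u^b_t\|$, and so $\|x_T\|\le U$. Also,
\[
\sigma_t^2\le2(\|x_t\|^2-\|x'_t\|^2)\le4\|x_t\|(\|x_t\|-\|x'_t\|).
\]
Telescoping with $x_0=0$ gives $\sum_t(\|x_t\|-\|x'_t\|)\le U$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:sigma}
\sum_t\sigma_t\le2\sqrt{XU}.
\end{equation}

Consider the potential $\psi_t=\ip{b_t-\Sigma_t}{x_t}$, and let $M_1=6M+H$. By \eqref{eq:vi}, $\ip{b_{t+1}}{x'_t}\le\ip{b'_t}{x'_t}$. The vector $b'_t-\Sigma_{t+1}=b_t-\Sigma_t+\beta_t(a_t-a^\circ_t)$ has norm at most $3M+H$, and $\|x'_t-x_t\|\le\sigma_t$. Together with \eqref{eq:push}, these facts give
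\begin{align*}
\psi_{t+1}&\le\ip{b'_t-\Sigma_{t+1}}{x'_t}+M_1\|u^b_t\|\\
&\le\psi_t+\beta_t\ip{a_t-a^\circ_t}{x_t}+(3M+H)\sigma_t+M_1\|u^b_t\|\\
&\le\psi_t-\rho\beta_t\|x_t\|+M_1(\sigma_t+\|u^b_t\|).
\end{align*}
Sum over $t$, and use $\psi_0=0$, $|\psi_T|\le M_1U$ and \eqref{eq:sigma}, to obtain
\[
\rho\sum_t\beta_t\|x_t\|\le2M_1\big(U+\sqrt{XU}\big).
\]

Finally, $\|x_t\|\le\min_\tau\|x_\tau\|+\sum_\tau\|u^b_\tau\|$, where $\tau$ ranges over $(t-k,t]\cap[T]$. The minimum is zero if $t<k$. Otherwise it is at most $\sum_\tau\beta_\tau\|x_\tau\|$, by Assumption~\ref{as:window}. Summing over $t$ and writing $\Gamma_0=kM_1/\rho\ge6k$, we get
\[
X\le kU+2\Gamma_0\big(U+\sqrt{XU}\big)\le X/2+(k+2\Gamma_0+2\Gamma_0^2)U.
\]
Hence $X\le5\Gamma_0^2U=\Gamma U$.
\end{proof}

\textit{Step 2. The Cost of Following a Mixture.} Write $\theta(t)=\theta_{r(t)}$, and define the reference
\[
\hat z_t=(\hat s_t,\hat a_t)=(1-\theta(t))z^{I_t}_t+\theta(t)z^{I'_t}_t,\qquad \hat s_t=(\hat e_t,\hat b_t).
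\]
Let $d_t(i,j)=\|z^i_t-z^j_t\|/(2M)\le1$. Since $C\ge2\xi M^2$, we have $|g_t(i)-g_t(j)|\le d_t(i,j)$. For $t\ge1$, let
\[
\check s_t=(1-\theta(t-1))s^{I_{t-1}}_t+\theta(t-1)s^{I'_{t-1}}_t,\qquad \iota_t=\|\hat s_t-\check s_t\|/(2M),
\]
and put $\iota_0=0$. Thus $\iota_t$ measures the jump of the reference.

\begin{lemma}\label{lem:reduce}
For every outcome of the coins, $\Cost(\pi)-\Cost(\pi^0)\le C\sum_{t\in[T]}(\Xi_t+\iota_t)$, where, with $\theta=\theta(t)$,
\[
\Xi_t=(1-\theta)g_t(I_t)+\theta g_t(I'_t)+\theta(1-\theta)\big(\chi_t\ind\{I_t\ne I'_t\}-\omega\,d_t(I_t,I'_t)^2\big).
\]
\end{lemma}

\begin{proof}
Let $u_t=(u^e_t,u^b_t)=\hat s_{t+1}-\mathcal F_t(\hat z_t)$, with $\hat s_T$ chosen so that $u_{T-1}=0$. Fix $t$ and abbreviate $i=I_t$, $j=I'_t$ and $\Pi=\Pi_{\mathcal S}$. As $y_t$ is affine, $y\coloneqq y_t(\hat z_t)=(1-\theta)y^i_t+\theta y^j_t$. Let $\bar s=(1-\theta)\Pi y^i_t+\theta\Pi y^j_t$. Nonexpansiveness gives
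\[
\|\bar s-\Pi y\|\le(1-\theta)\|y^i_t-y\|+\theta\|y^j_t-y\|=2\theta(1-\theta)\|y^i_t-y^j_t\|\le4M(2+\Delta)\theta(1-\theta).
\]
The left side vanishes if $i=j$. It also vanishes if $\chi_t=0$. In that case the numbers $\ip{n^i_t}{\Pi y^i_t-\Pi y^j_t}$ and $\ip{n^j_t}{\Pi y^j_t-\Pi y^i_t}$, which are nonnegative by \eqref{eq:vi}, must both be zero. Hence $\ip{n^i_t}{s-\bar s}\le0$ and $\ip{n^j_t}{s-\bar s}\le0$ for all $s\in\mathcal S$. Since $y-\bar s=(1-\theta)n^i_t+\theta n^j_t$, this shows that $\Pi y=\bar s$.

Because $\check s_{t+1}-\mathcal F_t(\hat z_t)=\operatorname{diag}(Z_t,I)(\bar s-\Pi y)$, we conclude that
\begin{equation}\label{eq:U}
\sum_t\|u_t\|\le4M(2+\Delta)\sum_t\Big(\iota_t+\theta(t)(1-\theta(t))\chi_t\ind\{I_t\ne I'_t\}\Big).
\end{equation}

By \eqref{eq:dyn}, the demands satisfy the coordinatewise inequality
\begin{equation}\label{eq:demand}
|e_{t+1}-\hat e_{t+1}|\le Z_t|e_t-\hat e_t|+\Delta|x_t|+|u^e_t|.
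\end{equation}
Unrolling it with Assumption~\ref{as:phys}(i) gives $\sum_t\|e_t-\hat e_t\|\le L\sum_t(\Delta\|x_t\|+\|u_t\|)$. By Lemma~\ref{lem:track} and the Lipschitz bound on $c_t$,
\begin{equation}\label{eq:trackcost}
\sum_t\big(c_t(z_t)-c_t(\hat z_t)\big)\le\xi M\big((2+L\Delta)\Gamma+L\big)\sum_t\|u_t\|.
\end{equation}
Strong convexity gives
\[
c_t(\hat z_t)\le(1-\theta)c_t(z^i_t)+\theta c_t(z^j_t)-2\alpha M^2\theta(1-\theta)d_t(i,j)^2.
\]
The lemma follows by combining this with \eqref{eq:U}, \eqref{eq:trackcost} and \eqref{eq:const}.

Suppose now that the first $m$ rows of each $Q_t$ are nonnegative, and that conflicts are computed from the rates alone. The projection argument above then applies to $\Pi_{\mathcal B}$. The demand part of $\bar s-\Pi y$ is nonnegative, because $[\cdot]^+$ is convex. So \eqref{eq:U} holds with $([-u^e_t]^+,u^b_t)$ in place of $u_t$. Likewise, \eqref{eq:demand} holds with $[e-\hat e]^+$ and $[-u^e_t]^+$ in place of $|e-\hat e|$ and $|u_t^e|$. The cost is nondecreasing in $e$ on $\mathcal S$, so $c_t(z_t)\le c_t(\hat e_t+[e_t-\hat e_t]^+,b_t,a_t)$. This gives \eqref{eq:trackcost} with the same replacement, and the lemma follows as before.
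\end{proof}

\textit{Step 3. One Epoch.} Write $\bar p_t=1-p_t(0)$ and $\bar q_t=1-q_t(0)$. If $t\ge1$ starts an epoch, the triangle inequality through $s^0_t$ gives $\E\iota_t\le\bar p_{t-1}+\bar p_t$. We assign the first term to the old epoch and the second to the new one. Relabel the steps of a nonempty epoch $r$ as $0,\dots,n-1$, and define its charge
\[
E_r=\bar p_0+\bar p_{n-1}+\sum_{t=0}^{n-1}\E\Xi_t+\sum_{t=1}^{n-1}\E\iota_t .
\]
By Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:sumE}
\E[\Cost(\pi)]-\Cost(\pi^0)\le C\sum_rE_r.
\end{equation}

\begin{lemma}\label{lem:epoch}
Let $N_r$ be the number of conflicts in epoch $r$. Then $E_r\le\delta_r$, and for every $j\ge1$,
\[
E_r\le\sum_{t=0}^{n-1}g_t(j)+2+\frac1{\eta_r}\log\frac{2K}{\eta_r\delta_r}+5\theta_rN_r .
\]
\end{lemma}

\begin{proof}
We drop the index $r$ from $\theta$ and $\eta$. Let $f_t(j)=g_t(j)+5\theta\chi_t\ind\{j\ne0\}$, so that $Y_{t+1}(j)=Y_t(j)\mathrm e^{-\eta f_t(j)}$ for all $j$. Any two values of $f_t$ differ by at most $7/2$, and $\eta(D+1)\le1/100$. Therefore
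\begin{equation}\label{eq:stable}
q_t(j)\le\sqrt2\,q_\tau(j)\qquad\text{whenever }|t-\tau|\le D+1 .
\end{equation}
Define
\[
G_t=\sum_{i,j}q_t(i)q_t(j)d_t(i,j)^2,\qquad F_t=\sum_{i,j}q_t(i)q_t(j)\big(f_t(i)-f_t(j)\big)^2 .
\]
The pairs with exactly one index equal to $0$ have mass at most $2\bar q_t$. Since $\theta\le\frac12$,
\begin{equation}\label{eq:F}
F_t\le2G_t+25\chi_t\bar q_t .
\end{equation}
We bound three contributions to $E_r$.

\emph{Learning.} Center $f_t$ under $q_t$, and use $\mathrm e^x\le1+x+x^2$ for $|x|\le1$. The variance of $f_t$ is $F_t/2$, so $\log(Y_{t+1}/Y_t)\le-\eta\ip{q_t}{f_t}+\eta^2F_t$. Hence
\begin{equation}\label{eq:learn}
\sum_t\ip{q_t}{g_t}\le\frac1\eta\log\frac{Y_0}{Y_n}+\eta\sum_tF_t-5\theta\sum_t\chi_t\bar q_t .
\end{equation}

\emph{Delay and movement.} Let $\mathsf P_\tau(i,j)=[q_\tau(i)q_{\tau+1}(j)-q_{\tau+1}(i)q_\tau(j)]^+$, which is zero for $\tau<0$. This flow carries $q_\tau$ to $q_{\tau+1}$, so
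\[
\ip{q_\tau-q_{\tau+1}}{g_t}=\sum_{i,j}\mathsf P_\tau(i,j)\big(g_t(i)-g_t(j)\big)\le\sum_{i,j}\mathsf P_\tau(i,j)d_t(i,j).
\]
For $t\ge1$ and $i\ne j$, each index equals $i$ at time $t-1$ and $j$ at time $t$ with probability $\mathsf P_{t-D-1}(i,j)$. It follows that
\[
\ip{p_t-q_t}{g_t}+\ind\{t\ge1\}\E\iota_t\le\sum_{\tau=t-D-1}^{t-1}\sum_{i,j}\mathsf P_\tau(i,j)d_t(i,j).
\]
For $\tau\ge0$ in this range, \eqref{eq:stable} gives
\[
\mathsf P_\tau(i,j)=q_\tau(i)q_{\tau+1}(j)\big[1-\mathrm e^{-\eta(f_\tau(i)-f_\tau(j))}\big]^+
\le2\eta\min\{q_\tau(i)q_\tau(j),\,q_t(i)q_t(j)\}\,|f_\tau(i)-f_\tau(j)|.
\]
By $2xy\le x^2+y^2$, each inner sum is at most $\eta(F_\tau+G_t)$. Thus
\begin{equation}\label{eq:move}
\sum_t\ip{p_t-q_t}{g_t}+\sum_{t\ge1}\E\iota_t\le\eta(D+1)\sum_t(F_t+G_t).
\end{equation}

\emph{Curvature and conflicts.} The two indices are independent with law $p_t$, and they differ with probability at most $2\bar p_t$. Using \eqref{eq:stable} and $\theta/2\le\theta(1-\theta)\le\theta$, we get
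\begin{equation}\label{eq:curv}
\E\Xi_t-\ip{p_t}{g_t}\le4\theta\chi_t\bar q_t-\theta\omega G_t/4 .
\end{equation}

Now add \eqref{eq:learn}, \eqref{eq:move} and the sum of \eqref{eq:curv} over $t$. By \eqref{eq:F} and the choice of $\eta$,
\[
\eta(D+1)(2F_t+G_t)\le\theta\omega G_t/10+\theta\chi_t\bar q_t.
\]
The terms involving $G_t$ and $\chi_t\bar q_t$ therefore have a nonpositive total, which leaves
\[
E_r\le\bar p_0+\bar p_{n-1}+\eta^{-1}\log(Y_0/Y_n).
\]
Since $Y_0=1+\eta\delta_r/2$, we have $\bar p_0+\eta^{-1}\log Y_0\le\delta_r$. By \eqref{eq:stable}, $\bar p_{n-1}\le2\bar q_n=2(1-1/Y_n)\le2\log Y_n$. Consequently,
\[
E_r\le\delta_r+\min\{1,2\log Y_n\}-\eta^{-1}\log Y_n .
\]
The first claim follows from $Y_n\ge1$ and $\eta\le\frac12$. The second follows from $Y_n\ge Y_n(j)$, \eqref{eq:weights} and $\delta_r\le1$.
\end{proof}

\textit{Step 4. Robustness and Consistency Bounds.} Since $C\sum_r\delta_r\le\delta$, the first claim of Lemma~\ref{lem:epoch} and \eqref{eq:sumE} prove \eqref{eq:rob}.

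For \eqref{eq:con}, let $O(\cdot)$ hide factors that depend on $C$, $\omega$ and $D$. By \eqref{eq:epoch}, $N_r\le4^{r+1}\Lambda_0+D+1$. Moreover,
\[
\log\frac{2K}{\eta_r\delta_r}\le\Lambda_0+(r+1)\log4+\log\frac{100C(D+1)}{\omega}=O(\Lambda_0+r).
\]
Substituting $\theta_r$ into the second claim of Lemma~\ref{lem:epoch} gives
\[
E_r\le\sum_{t\text{ in epoch }r}g_t(j)+O\big(2^r\sqrt{\Lambda_0(\Lambda_0+r)}\big).
\]
The last epoch $R$ satisfies $4^R\Lambda_0\le N+\Lambda_0$ and $\Lambda_0+R\le\Lambda$. The error terms therefore sum to $O(\sqrt{(N+\Lambda_0)\Lambda})=O(\mathcal R(N))$. Since $C\sum_{t\in[T]}g_t(j)=\Cost(\pi^j)-\Cost(\pi^0)$, inequality \eqref{eq:sumE} proves \eqref{eq:con}. \hfill$\blacksquare$

\subsection{Proofs of Corollary~\ref{cor:roe} and Proposition~\ref{prop:fallback}}

For the corollary, consider the run of the value-based policy $\pi^j$. Its action minimizes $\widetilde Q_t(\widetilde s_t,\cdot)$, so
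\[
Q^\star_t(s_t,a_t)-\inf_aQ^\star_t(s_t,a)\le2\|\widetilde Q_t-Q^\star_t\|_\infty+2L_Q\|\widetilde s_t-s_t\|.
\]
By the Bellman equation, the expectations of the left sides sum to $J(\pi^j)-J^\star$. Hence $J(\pi^j)\le J^\star+2T(\varepsilon+L_Q\nu)$. Now average \eqref{eq:rob} and \eqref{eq:con} over scenarios and divide by $J^\star$.

For the proposition, note that Assumption~\ref{as:phys} was used only to derive \eqref{eq:trackcost}. Suppose first that $k\oW\le\rho_0$. Split time into blocks of $k$ steps. On each full block take $a^\circ_t=\sum_\tau\Delta h_\tau/\sum_\tau\beta_\tau$, with both sums over that block. On the remaining steps take $a^\circ_t=0$. Then $\|a^\circ_t\|\le\rho_0$ and $\|\Sigma_t\|\le2\rho_0$, so Lemma~\ref{lem:track} applies. In place of \eqref{eq:demand}, use $\|e_t-\hat e_t\|\le\sqrt m\,\oW$.

If instead $k\oW>\rho_0$, then
\[
\|z_t-\hat z_t\|\le\sqrt m\,(\oW+\overline b+\overline a-\underline a)\le\sqrt m\,\big(1+k(\overline b+\overline a-\underline a)/\rho_0\big)\oW .
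\]
In both cases \eqref{eq:trackcost} holds with the stated additional term, and the rest of the proof is unchanged. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

For part (a), use the station of Section~\ref{sec:cases} with all costs multiplied by $10^6$. After dividing the costs and $\delta$ by $10^6$, it suffices to treat unit costs and $\delta\le10^{-6}$. Days that are not test days have $h=0$ and a correctly forecast demand $\kappa=\frac32$, so they cause no conflicts. On test days the forecast is always $\widetilde\kappa=\kappa^\circ-\lambda$.

Let $\Lambda_1=\log((N+1)/\delta)$. Then
\[
\mathcal R(N)\le\big(\Lambda_1+\sqrt{N\Lambda_1}\big)+\big(\log K+\sqrt{N\log K}\big),
\]
so it is enough to prove the lower bound for each bracket separately.

\smallskip
\textit{Step 1. A Testing Inequality.} Consider two instances that differ only in whether a given block of $n$ test days follows $\mathbb P_+$ or $\mathbb P_-$. Let $V\in[0,1]$ be the fraction of these days on which $\pi$ chooses $b\ge\frac12$. Let $\mathcal L_\pm$ be its expected excess cost over the optimum on these days. By Section~\ref{sec:cases},
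\[
\mathcal L_+\ge n\zeta(1-\E_+V),\qquad\mathcal L_-\ge n\zeta\,\E_-V.
\]
Under $\mathbb P_-$, the likelihood ratio of the two instances has second moment
\[
\Big(1+\frac{16\lambda^2}{1-4\lambda^2}\Big)^n\le\mathrm e^{22n\lambda^2}.
\]
By Cauchy--Schwarz and $V^2\le V$, we get $(\E_+V)^2\le\mathrm e^{22n\lambda^2}\E_-V$. According to whether $\E_+V\le\frac12$ or not,
\begin{equation}\label{eq:test}
\mathcal L_+\ge\tfrac12n\zeta\qquad\text{or}\qquad\mathcal L_-\ge\tfrac14n\zeta\,\mathrm e^{-22n\lambda^2}.
\end{equation}

\textit{Step 2. Dependence on $N$ and $\delta$.} Use one block. In both instances, let every learned policy use the exact Q-values of $\mathbb P_+$. MPC is optimal under $\mathbb P_-$, and the expected excess cost of each day is nonnegative. The hypothesis on $\pi$ therefore gives $\mathcal L_-\le\delta$.

If $N\ge\Lambda_1$, take $n=N$ sunny days and $\lambda=\frac1{10}\sqrt{\Lambda_1/N}$. There are at most $N$ conflicts. Since $N\ge\Lambda_1\ge13$, the second alternative in \eqref{eq:test} would give
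\[
\mathcal L_-\ge\frac{\sqrt{N\Lambda_1}}{80}\Big(\frac{\delta}{N+1}\Big)^{1/4}\ge\frac{\delta^{1/4}}{80}>\delta .
\]
Hence $\mathcal L_+\ge\sqrt{N\Lambda_1}/40\ge(\Lambda_1+\sqrt{N\Lambda_1})/80$.

If $N<\Lambda_1$, then $\log(N+1)\le\Lambda_1/2$, so $\Lambda_1+\sqrt{N\Lambda_1}\le4\log(1/\delta)$. Take $n=\min\{T/4,\lfloor\frac13\log(1/\delta)\rfloor\}$ rainy days and $\lambda=\frac14$. There are no conflicts. The second alternative would give $\mathcal L_-\ge\sqrt\delta/384>\delta$. Hence $\mathcal L_+\ge n/192$, which has the required order.

\smallskip
\textit{Step 3. Dependence on $K$.} Let $K\ge2$ and $S=\min\{\lfloor\log_2K\rfloor,T/4\}$. Use $S$ blocks of $n$ test days, each block with its own sign, and let $\lambda=1/(4\sqrt n)$. The advice consists of the exact Q-values for all $2^S$ sign patterns, repeated if necessary. Whatever the pattern, one learned policy is exact.

For two patterns that differ in one block, \eqref{eq:test} shows that the two excess costs on this block sum to at least $n\zeta/20$. Averaging over patterns, some pattern has total excess cost at least $Sn\zeta/40$.

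If $N\ge S$, use sunny days with $n=\lfloor N/S\rfloor$. There are at most $N$ conflicts, and the excess is at least $S\sqrt n/320=\Omega(S+\sqrt{NS})$. If $N<S$, use rainy days with $n=1$. There are no conflicts, and the excess is at least $S/3840=\Omega(S+\sqrt{NS})$. This proves (a).

\smallskip
\textit{Step 4. Hidden Demand.} For (b), take $h=2$ on every day, but let the EV arrive during step $0$. Its demand is $\frac{11}2\pm4\nu$ with equal probabilities, and it is reported as $\frac{11}2$. With $D=1$, the state estimate is off by $4\nu$ at step $1$ and is exact at the other steps. The average error is thus $\nu$. The day costs $\frac32\kappa^2+\phi_\kappa(a)$.

An implementable action is independent of $\kappa$, so $\E\phi_\kappa(a)=\E\phi_{11/2}(a)\ge0$. A policy that sees the state achieves $\E\min_a\phi_\kappa(a)=-2\nu$. Summing over the $T/4$ days proves (b).

\smallskip
\textit{Step 5. No Headroom.} For (c), take $m=\Delta=\mu_t=\beta_t=h_t=1$, $\mathcal A=[-1,1]$, $\mathcal B=[0,1]$, unit cost matrices, $D=0$ and $s_0=(0,1)$. The rate can never increase. Write $T=6n$ and use $2n$ days of three steps. Each day, an EV with demand $8$ arrives during step $0$.

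In the first instance, every EV departs during step $1$. The second instance is the same, except that the last $n$ EVs depart during step $2$. In both, the forecasts describe the first instance and the advice is exact for the second. The rate $b_{3n}$ has the same law in both instances. Let $x$ be its mean.

In the first instance charging brings no benefit, and MPC plays $a_t=0$ throughout. Since $b_t\ge b_{3n}$ for $t\le3n$, we have $J(\pi)-J(\pi_{\MPC})\ge\frac32nx^2$.

In the second instance, measure savings relative to the policy $a_t\equiv0$. The scheduler saves at most $8nx$. The policy $a_t\equiv1$ saves at least $\frac{15}2n-6n=\frac32n$. Hence $J(\pi)-J^\star\ge n(\frac32-8x)$.

If $x\ge\frac18$, the first loss is at least $T/256$. Otherwise the second loss is at least $T/12$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{acn} Z.~J. Lee \emph{et al.}, ``Adaptive charging networks: A framework for smart electric vehicle charging,'' \emph{IEEE Transactions on Smart Grid}, vol.~12, no.~5, pp. 4339--4350, 2021.

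\bibitem{LS} T.~Li and C.~Sun, ``Out-of-distribution-aware electric vehicle charging,'' arXiv:2311.05941, 2023.

\bibitem{purohit} M.~Purohit, Z.~Svitkina, and R.~Kumar, ``Improving online algorithms via ML predictions,'' in \emph{NeurIPS}, 2018.

\bibitem{prop} T.~Li, Y.~Lin, S.~Ren, and A.~Wierman, ``Beyond black-box advice: Learning-augmented algorithms for MDPs with Q-value predictions,'' in \emph{NeurIPS}, 2023. Corrected version: arXiv:2307.10524.

\bibitem{xu} Y.~Xu, ``Online control via counterfactual tracking,'' arXiv:2607.13029, 2026.

\bibitem{emek} Y.~Emek, R.~Lavi, R.~Niazadeh, and Y.~Shi, ``Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes,'' in \emph{NeurIPS}, 2020.

\bibitem{hoeven} D.~van der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi, ``A regret-variance trade-off in online learning,'' arXiv:2206.02656, 2022.

\bibitem{nakamura} M.~Nakamura, K.~Ito, and H.~Ishii, ``Online switching control as learning with experts,'' arXiv:2611.18352, 2026.

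\bibitem{evendar} E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman, ``Regret to the best vs. regret to the average,'' \emph{Machine Learning}, vol.~72, 2008.

\bibitem{koolen} W.~M. Koolen, ``The Pareto regret frontier,'' in \emph{NeurIPS}, 2013.

\bibitem{daniely} A.~Daniely and Y.~Mansour, ``Competitive ratio versus regret minimization: Achieving the best of both worlds,'' arXiv:1904.03602, 2019.

\bibitem{zhang} Z.~Zhang, A.~Cutkosky, and I.~C. Paschalidis, ``Optimal comparator adaptive online learning with switching cost,'' arXiv:2205.06846, 2022.

\bibitem{saad} E.~M. Saad and G.~Blanchard, ``Constant regret for sequence prediction with limited advice,'' in \emph{ALT}, 2023.

\bibitem{geulen} S.~Geulen, B.~V\"ocking, and M.~Winkler, ``Regret minimization for online buffering problems using the weighted majority algorithm,'' in \emph{COLT}, 2010.

\bibitem{schlag} K.~H. Schlag, ``Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits,'' \emph{Journal of Economic Theory}, vol.~78, 1998.

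\bibitem{kamijima} T.~Kamijima and S.~Ito, ``Contaminated online convex optimization,'' arXiv:2404.18093, 2024.

\end{thebibliography}

\end{document}
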